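# On the failure of Hölder rates under Hölder source conditions in optical diffusion tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Landweber iteration converges with rate $\sqrt\delta$ if the forward operator has a Lipschitz continuous derivative and a source condition of order $\mu=1/2$ holds with a small source element. Egger obtained Hölder rates also for $\mu<1/2$ under the tangential cone condition, but could not verify this condition for his model problem, optical diffusion tomography. We show that for this problem the rates themselves fail. Consider a smooth planar domain, unit diffusion coefficient, and any initial guess from a certain residual set of smooth positive functions. Then for every reconstruction method there is a smooth positive absorption coefficient which satisfies the source conditions of all orders $0<\mu<1/2$, and for which the error is not $O(\delta^p)$ for any $p>0$.

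## 1 Introduction

Convergence rates for a nonlinear ill-posed equation $F(c)=y^\delta$ with noise level $\delta$ are usually derived from a source condition
$$c^\dagger=c_0+\big(F'(c^\dagger)^*F'(c^\dagger)\big)^\mu z, \tag{1}$$
which links the solution $c^\dagger$ to an initial guess $c_0$. For linear problems, however ill-posed, (1) permits the rate $\delta^{2\mu/(2\mu+1)}$; see [5].

Egger [3] studied the modified Landweber iteration of Scherzer [15] and its projected form
$$c_{n+1}=\mathcal P_{\mathcal C}\big(c_n+F'(c_n)^*(y^\delta-F(c_n))+\alpha_n(c_0-c_n)\big). \tag{2}$$
For $\mu=1/2$ and small $z$, he obtained the rate $\sqrt\delta$ from Lipschitz continuity of $F'$. For $\mu<1/2$, he obtained the rates of the linear theory under the tangential cone condition
$$\|F(\bar c)-F(c)-F'(c)(\bar c-c)\|\le\eta\|F(\bar c)-F(c)\| \tag{3}$$
with $\eta\le1/4$. Whether the second result applies to his test problem, the identification of an absorption coefficient from optical boundary data, was left open.

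Restrictions such as (3) or range invariance are used throughout the theory, from [7] to the recent papers [6, 10]. Their role for approximate source conditions [1] is discussed in [8], and the validity of (3) in impedance tomography is studied in [11]. These restrictions are only sufficient, so their failure would not exclude Hölder rates. On the other hand, Mandache [13] proved exponential instability of the inverse Schrödinger problem on balls of $C^m$, and Koch, Rüland and Salo [12] developed a general theory of such instability. These results concern smoothness classes and do not decide what happens under (1). Indeed, the linearized problem is exponentially unstable on smoothness classes too, but it has Hölder rates under (1).

We prove that in planar optical tomography with unit diffusion coefficient, and for Baire generic smooth positive $c_0$, condition (1) with $\mu<1/2$ guarantees no Hölder rate for any method (Theorem 5.2). The failure occurs at a single smooth solution, depending on the method, which satisfies (1) for all $\mu<1/2$ simultaneously. The exponent $1/2$ in the first result of [3] therefore cannot be lowered for this problem, even at the price of a worse Hölder rate or another algorithm. We know of no earlier result of this kind for an inverse boundary value problem.

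The idea is as follows. At a polynomial coefficient $b$, the operator $F'(b)^*$ has a large null space. We find an element $w$ of this space, of size $O(N^8)$, such that $F'(b+h)^*w\approx2h$ for a wave packet $h$ of frequency $N$. Then $b+h$ satisfies a source condition with initial guess close to $b-h$. These two coefficients differ by a phase shift, which the data hardly detect. The amplitude of $h$ may be any high power of $1/N$, and this makes $z$ in (1) small when $\mu<1/2$.

The invisibility of interior oscillations is the mechanism behind [13]. We also use Vekua's representation of solutions [17], the parametrices of Duistermaat and Hörmander [2], harmonic oscillator quasimodes (cf. [16]), and profile expansions as in nonlinear geometric optics [14].

Section 2 fixes the setting. Source elements are constructed in Section 3, and nearly indistinguishable coefficients in Section 4. The lower bound is proved in Section 5, and we close with a discussion of its scope.

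## 2 Basic assumptions and preliminary results

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary and $0\in\Omega$. Let $\mathcal C=\{c\in L^2(\Omega):c\ge0\}$. For $c\in\mathcal C$, denote by $u=S_cq$ the solution of
$$-\Delta u+cu=0\ \text{ in }\Omega,\qquad \partial_nu+u=q\ \text{ on }\partial\Omega,$$
and by $F(c):q\mapsto u|_{\partial\Omega}$ the Robin-to-Dirichlet map. Since (1) requires a Hilbert space of data, we use the space $Y\cong L^2(\partial\Omega\times\partial\Omega)$ of Hilbert–Schmidt operators. Norms without subscript are those of $L^2(\Omega)$ or $Y$. We write $G_c$ for the inverse of $-\Delta+c$ with homogeneous Robin condition.

We first recall the mapping properties of $F$; cf. [4]. Let $(q_i)_{i\ge1}$ be the orthonormal trigonometric basis of $L^2(\partial\Omega)$, ordered by frequency, and let $u_i^c=S_cq_i$. Green's formula gives
$$\big((F(c)-F(\bar c))q_i,q_j\big)=-\int_\Omega(c-\bar c)\,u_i^c\,u_j^{\bar c}\,dx. \tag{4}$$
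The operator $S_0$ maps $H^{-3/2}(\partial\Omega)$ to $L^2(\Omega)$ and $H^{-1/2}(\partial\Omega)$ to $H^1(\Omega)$. Hence $\|u_i^0\|_{L^4}^2\le C\|u_i^0\|\|u_i^0\|_{H^1}\le Ci^{-2}$. By coercivity, $G_c:L^{4/3}\to L^4$ is bounded uniformly in $c\in\mathcal C$. Since $u_i^c-u_i^{\bar c}=-G_c((c-\bar c)u_i^{\bar c})$, we obtain
$$\|u_i^c\|_{L^4}\le C/i,\qquad \|u_i^c-u_i^{\bar c}\|_{L^4}\le C\|c-\bar c\|/i \tag{5}$$
on bounded subsets of $\mathcal C$. By (4) and (5), $F'(c)h$ has the entries $-\int hu_i^cu_j^c$, and both $F$ and $F'$ are Lipschitz continuous on such sets.

**Remark 2.1.** Let $L$ be a Lipschitz constant of $F'$ on a convex set containing $c_1,c_2$. Suppose that $c_i=c_0+F'(c_i)^*w_i$ with $\|w_i\|\le\rho\le1/(2L)$. Testing with $c_1-c_2$ gives
$$\|c_1-c_2\|^2\le2\rho\|F(c_1)-F(c_2)\|+L\rho\|c_1-c_2\|^2,$$
so $\|c_1-c_2\|^2\le4\rho\|F(c_1)-F(c_2)\|$. This is the stability behind the rate $\sqrt\delta$ for $\mu=1/2$.

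Let $C_+^\infty$ be the open set of strictly positive functions in the Fréchet space $C^\infty(\overline\Omega)$. Let $\mathcal W=C^\infty(\partial\Omega\times\partial\Omega)$, and let $\mathcal W_0$ be the countable dense set of finite rational combinations of the $q_i\otimes q_j$.

A *$c$-kernel* on a domain $D$ is a real function $W\in C^\infty(\overline D\times\overline D)$ which solves $(-\Delta+c)W=0$ in each of its two variables. For smooth $c\ge0$, the map $w\mapsto W=-(S_c\otimes S_c)w$ is a bijection from $\mathcal W$ onto the $c$-kernels on $\Omega$. Its inverse is given by Robin traces, and
$$(F'(c)^*w)(x)=W(x,x),\qquad\|w\|\le C\|W\|_{H^2\otimes H^2}. \tag{6}$$

Set
$$\Psi(c,w)=c-F'(c)^*w .$$
Thus $\Psi(c,w)=c_0$ is the source condition of order $1/2$. We call $(c,w)\in C_+^\infty\times\mathcal W$ *regular* if $\partial_c\Psi(c,w)$ is invertible on $H^2(\Omega)$.

**Lemma 2.2.** *(i) Regular pairs form an open set. For any pair $(c,w)$ there are $\tilde w\in\mathcal W_0$, arbitrarily close to $w$ in $\mathcal W$, such that $(c,\tilde w)$ is regular.*

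*(ii) If $(b,w)$ is regular, then $\Psi(\cdot,w)$ maps an open neighborhood of $b$ in $C_+^\infty$ homeomorphically onto an open subset of $C^\infty(\overline\Omega)$. The inverse is Lipschitz continuous in the $H^2$ norm.*

*Proof.* We have $F'(c)^*w=-\sum w_{ij}u_i^cu_j^c$ with rapidly decreasing $w_{ij}$. By elliptic regularity, this is an element of $H^{\nu+2}$ depending smoothly on $w$ and on positive $c\in H^\nu$, for every $\nu\ge2$. Hence regularity is an open condition, and $\partial_c\Psi(c,tw)=I-tA$ with $A$ compact. This operator is invertible outside a discrete set of $t$, which gives (i).

For (ii), apply the inverse function theorem in $H^2$. The identity $c=\Psi(c,w)+F'(c)^*w$ shows inductively that the inverse preserves every $H^\nu$ and is continuous there. □

## 3 Source elements for entire coefficients

### 3.1 Kernels with prescribed diagonal

Let $b$ be real on $\mathbb R^2$ and entire on $\mathbb C^2$. In this section we use the coordinates $z=x_1+ix_2$ and $\zeta=x_1-ix_2$, so that $\Delta=4\partial_z\partial_\zeta$. Following [17], define
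$$v_n(z,\zeta;t)=(z-t)^n+\frac14\int_t^z\!\!\int_0^\zeta b(z_1,\zeta_1)\,v_n(z_1,\zeta_1;t)\,d\zeta_1\,dz_1,\qquad n\ge0.$$
Picard iteration converges locally uniformly. It yields an entire solution of $\Delta v=bv$ of the form $v_n=(z-t)^n(1+(z-t)\tilde v_n)$ with $\tilde v_n$ entire. In particular, $\partial_\zeta v_n=0$ at $t=z$. Integrating $v_n$ against a holomorphic function of $t$, with $z$ as an endpoint, therefore produces another solution.

**Lemma 3.1.** *(i) For $l\ge1$ and any polynomial $g(z)$, there is a symmetric $b$-kernel on $\mathbb R^2$ of the form $\operatorname{Re}[(z-z')^{2l}A(x,x')]$, with $A$ smooth and $A(x,x)=g(z)$.*

*(ii) Every entire function $f$ which is real on $\mathbb R^2$ is the diagonal of a symmetric $b$-kernel on $\mathbb R^2$.*

*Proof.* (i) The function
$$-2l\int_{z'}^zg(t)\,v_0(z,\zeta;t)\,v_{2l-1}(z',\zeta';t)\,dt$$
solves the equation in both variables. The substitution $t=z'+r(z-z')$ shows that it equals $(z-z')^{2l}A$ with $A(x,x)=g(z)$. Symmetrize and take the real part.

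(ii) For entire $\phi$, the function
$$\Gamma\phi=\phi(0)v_0(z,\zeta;0)+\int_0^z\phi'(t)v_0(z,\zeta;t)\,dt=\phi(z)-\int_0^z\phi(t)\,\partial_tv_0(z,\zeta;t)\,dt$$
is a solution. Define $\Gamma^\sharp$ in the same way with $z$ and $\zeta$ interchanged. For $\phi$ entire in two variables, $(\Gamma\otimes\Gamma^\sharp)\phi$ solves both equations. Its diagonal is $(I+\mathcal K)\phi$, where $\mathcal K$ is a sum of integral operators over $[0,z]$, $[0,\zeta]$ and $[0,z]\times[0,\zeta]$ with entire kernels.

On any polydisc centered at $0$, the norm of $\mathcal K$ for the supremum norm with weight $e^{-M(|z|+|\zeta|)}$ is $O(1/M)$. The Neumann series thus gives an entire solution of $(I+\mathcal K)\phi=f$. Symmetrize and take the real part. □

**Example 3.2.** The coefficient $\frac12(\sin(\pi x_1)\cos(\pi x_2)+1)$ in the first test of [3] is entire. By (6) and Lemma 3.1(ii), it satisfies the source condition of order $1/2$ for every constant $c_0$, which was not verified there. We do not claim that the source element is small.

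### 3.2 Perturbation of the coefficient

Fix an open disc $B\supset\overline\Omega$, and let $b$ be a polynomial which is positive on $\overline B$. Such polynomials are dense in $C_+^\infty$. For $D\in\{\Omega,B\}$, let $G$ be the Robin Green operator of $-\Delta+b$ on $D$.

For smooth $h$ which is small in $H^\nu(D)$, $\nu\ge2$, put $\Pi_h=(I+Gh)^{-1}$. Since $(-\Delta+b+h)\Pi_h=-\Delta+b$, the operator $\Pi_h\otimes\Pi_h$ maps $b$-kernels to $(b+h)$-kernels. Define
$$A_W(h)(x)=\big((\Pi_h\otimes\Pi_h)W\big)(x,x).$$
Let $A^J_W(h)$ be the part of degree at most $J$ in $h$ that results from expanding $\Pi_h=\sum_n(-Gh)^n$. Fourier expansion of a smooth extension of $W$ gives
$$W=\sum_j\gamma_j\,f_j\otimes g_j,\qquad\sum_j|\gamma_j|<\infty,\qquad (f_j),(g_j)\text{ bounded in }C^\infty(\overline D). \tag{7}$$
As $H^\nu$ is an algebra, it follows that
$$\|A_W(h)-A_W^J(h)\|_{H^\nu}\le C\|h\|_{H^\nu}^{J+1}. \tag{8}$$
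The term of degree zero is $W(x,x)$. For symmetric $W$, the linear term is the operator $Q_W$ with integral kernel $-2G(x,x')W(x,x')$.

In the interior of $B$, $G$ is a classical pseudodifferential operator with principal symbol $|\xi|^{-2}=(\omega\bar\omega)^{-1}$, where $\omega=\xi_1-i\xi_2$. Multiplying its kernel by $z-z'$ applies $2i\partial_\omega$ to the symbol. For the kernel of Lemma 3.1(i), $Q_W$ is therefore classical of order $-2l-2$, with principal symbol
$$-2(-4)^l(2l)!\,|\xi|^{-2}\operatorname{Re}\big(g(z)\omega^{-2l}\big).$$
We can thus fix symmetric $b$-kernels $W_1,W_2,W_3$ on $B$, vanishing on the diagonal, such that the operators $Q_l=Q_{W_l}$ have the principal symbols
$$\frac{\operatorname{Re}((13+z^2)\omega^{-2})}{|\xi|^2},\qquad-\frac{18\operatorname{Re}\omega^{-4}}{|\xi|^2},\qquad\frac{7\operatorname{Re}\omega^{-6}}{|\xi|^2}.$$

Let $\sigma(x,\xi)$ be the sum of these three symbols. Since
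$$13\omega^{-2}-18\omega^{-4}+7\omega^{-6}=2+4(\omega-1)+6(\omega-1)^2+O(|\omega-1|^3),$$
we have
$$\sigma\big(x,(1,0)+\eta\big)=2+(4\eta_1^2+x_1^2)-(8\eta_2^2+x_2^2)+O(|x|^3+|\eta|^3). \tag{9}$$
Moreover,
$$0<\sigma_k:=\sigma(0,(k,0))=k^{-4}(13-18k^{-2}+7k^{-4})<1\qquad\text{for }|k|\ge2. \tag{10}$$

The operator $Q_3$ is not elliptic, but it can be inverted in the following sense.

**Lemma 3.3.** *There are a finite-dimensional space $\mathcal V$ of $b$-kernels on $B$ and linear maps $f\mapsto Ef$, $f\mapsto V_f\in\mathcal V$ on $L^2(\Omega)$ such that*
$$Q_3Ef+V_f(x,x)=f\quad\text{in }\Omega .$$
*The support of $Ef$ lies in a fixed compact subset of $B$. Moreover, $|V_f|\le C\|f\|$ and $\|Ef\|_{H^{j-9}}\le C_j\|f\|_{H^j(\Omega)}$ for all integers $j\ge0$.*

*Proof.* We use the following result from [2]; see [9, Theorem 26.1.14]. Let $Q$ be a properly supported classical operator of order $m$ with real principal symbol, such that no complete null bicharacteristic stays over a compact set. Assume that for each compact set, the bicharacteristic intervals with endpoints over it stay over another compact set. Then $Q$ has a parametrix which is continuous from $H^j_{\rm comp}$ to $H^{j+m-1}_{\rm loc}$ for every $j$.

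Up to a smoothing operator, $Q_3$ is properly supported. Its principal symbol is $7|\xi|^{-8}\cos(6\arg\xi)$. The null bicharacteristics thus project to straight lines traversed with nonzero speed. Since $B$ is convex, there is a parametrix $E_0$ as above, with $m=-8$.

Let $f\mapsto\tilde f$ be an extension operator with fixed compact support in $B$, bounded on all $H^j$. Let $\chi\in C_c^\infty(B)$ equal one near $\overline\Omega$, and put $E_1f=\operatorname{Re}(\chi E_0\tilde f)$. By pseudolocality, $Q_3E_1f=f+Rf$ in $\Omega$, where $R:L^2(\Omega)\to C^\infty(\overline\Omega)$ is continuous.

The range of $I+R$ in $L^2(\Omega)$ is closed and of finite codimension, so it has a complement consisting of polynomials. Write $f=(I+R)f_1+f_2$ accordingly, with $f_1,f_2$ depending linearly and boundedly on $f$. The identity $f_1=f-f_2-Rf_1$ shows that $f\mapsto f_1$ is bounded on every $H^j$. Set $Ef=E_1f_1$, and obtain $V_f$ with diagonal $f_2$ by applying Lemma 3.1(ii) to a basis of the complement. □

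## 4 Oscillating perturbations

### 4.1 Basic estimates

From now on $N$ is a large parameter, and constants do not depend on it. A *profile* on $D\in\{\Omega,B\}$ is an $N$-dependent real function
$$U(x,\theta)=\sum_{|k|\le k_0}U_k(x)e^{ikθ},$$
with $k_0$ independent of $N$. We say that $U$ has order $m$, written $U\in S^m$, if
$$\big\|(1+\sqrt N|x|)^j\,\partial^\alpha U_k\big\|_{L^2(D)}\le C_{\alpha,j}\,N^{m+(|\alpha|-1)/2}$$
for all $\alpha$. Here $j\ge0$ is arbitrary for $k\ne0$, and $j=0$ for $k=0$.

We put $U^\varphi(x)=U(x,Nx_1+\varphi)$. A linear operator $A$ acts on profiles by $(AU)_k=e^{-ikNx_1}A(e^{ikNx_1}U_k)$, so that $(AU)^\varphi=A(U^\varphi)$.

The inequality $\|f\|_\infty^2\le C\|f\|_{L^2}\|f\|_{H^2}$ gives $|\partial^\alpha U_k|\le CN^{m+|\alpha|/2}$ for $U\in S^m$. Hence $S^mS^{m'}\subset S^{m+m'}$ and $\|U^\varphi\|_{H^\nu}\le CN^{m+\nu}$. We call a family of functions $a(x)$ *slow* if $|\partial^\alpha a|\le C_\alpha N^{|\alpha|/2}$. Multiplication by a slow family preserves $S^m$.

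Fix $\chi_0\in C_c^\infty(\Omega)$ equal to one near $0$. Up to terms of order $-\infty$, the harmonics of order $m$ with $k\ne0$ are exactly the functions $N^m\chi_0(x)f_N(\sqrt Nx)$ with $(f_N)$ bounded in the Schwartz space.

**Lemma 4.1.** *Let $a\ge0$ be slow. The Robin Green operator $G_a$ on $D$ preserves $S^m$, and it lowers the order of the harmonics with $k\ne0$ by two.*

*Proof.* Coercivity, elliptic regularity and induction give
$$\|G_af\|_{H^j}\le C_j\sum_{i\le j}N^{(j-i)/2}\|f\|_{H^i}.$$
This settles $k=0$. For $k\ne0$, the operator $L_k=\Delta+2ikN\partial_1-a$ raises the order by at most $3/2$. Thus
$$v=\chi_0\sum_{i<n}(kN)^{-2i-2}L_k^iU_k$$
has order $m-2$. It satisfies $(-\Delta+a)(e^{ikNx_1}v)=e^{ikNx_1}(U_k+r)$ with $r$ of order $m-n/2$. The first estimate yields $\|(G_aU)_k-v\|_{H^j}\le CN^{m-n/2+j}$. Since $n$ is arbitrary and $1+\sqrt N|x|\le C\sqrt N$, the claim follows. □

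By (7) and Lemma 4.1, the term of degree $n\ge1$ in $A_W^J$ comes from an $n$-linear map
$$S^{m_1}\times\dots\times S^{m_n}\to S^{m_1+\dots+m_n}. \tag{11}$$
For $n=1$, this map acts on each harmonic separately and gains two orders for $k\ne0$.

Next we show that the data hardly depend on the phase.

**Lemma 4.2.** *Let $U\in S^{-1}$ on $\Omega$, with $U_k$ supported in $\operatorname{supp}\chi_0$ for $k\ne0$. Then for every $J$,*
$$\sup_{\varphi,\varphi'}\|F(b+U^\varphi)-F(b+U^{\varphi'})\|=O(N^{-J}).$$

*Proof.* The family $a=b+U_0$ is slow, and positive for large $N$. Put $\tilde U=U-U_0$. By (4), the entries of $F(b+U^\varphi)-F(a)$ are
$$-\sum_{n\ge0}\int_\Omega u_j^a\,\tilde U^\varphi\,(-G_a\tilde U^\varphi)^nu_i^a\,dx .$$
The terms with $n\ge J$ contribute at most $CN^{-J}\|u_i^a\|\|u_j^a\|$.

Only the values of $u_i^a,u_j^a$ on $\operatorname{supp}\chi_0$ enter. There, interior regularity gives $|\partial^\alpha u_i^a|\le C_\alpha N^{|\alpha|/2}\|u_i^a\|$. By Lemma 4.1, each remaining integrand is $Z^\varphi$ for a profile $Z\in S^0$ supported in $\operatorname{supp}\chi_0$, with constants proportional to $\|u_i^a\|\|u_j^a\|$. The integral of $Z_0$ is independent of $\varphi$. In $\int Z_ke^{ikNx_1}dx$ with $k\neq0$, every integration by parts gains a factor $N^{-1/2}$.

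Each entry therefore varies with $\varphi$ by at most $CN^{-J}\|u_i^a\|\|u_j^a\|$. These bounds are square summable by (5). □

We now set
$$W^N=N^4W_1+N^6W_2+N^8W_3,\qquad Q^N=N^4Q_1+N^6Q_2+N^8Q_3 .$$
Let $f$ range over a bounded set of Schwartz functions, and write $X=\sqrt Nx$. For $k\ne0$, an operator with full symbol $\tilde\sigma$ maps the $k$-th harmonic $\chi_0f(X)$ to
$$(2\pi)^{-2}\int e^{iX\cdot\eta}\,\tilde\sigma\big(X/\sqrt N,\,(kN,0)+\sqrt N\eta\big)\hat f(\eta)\,d\eta,$$
up to order $-\infty$ on $\Omega$. The region $|\eta|>\sqrt N/2$ is negligible. Elsewhere we use Taylor's formula, and integrate by parts in $\eta$ to obtain decay of the remainders in $X$.

It follows that $Q^N$ acts on the $k$-th harmonic as multiplication by $\sigma(0,(k,0))$, with an error of order $-1/2$. For $k=1$, (9) gives the sharper expansion
$$f\ \mapsto\ 2f+N^{-1}(P+\gamma)f+(\text{order }-3/2), \tag{12}$$
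where
$$P=(-4\partial_{X_1}^2+X_1^2-2)-(-8\partial_{X_2}^2+X_2^2-2\sqrt2).$$
The constant $\gamma\in\mathbb C$ collects $2-2\sqrt2$ and the values at $(0,(1,0))$ of the second terms in the symbols of the $Q_l$.

The operator $P$ is diagonal in a basis of Hermite functions, with eigenvalues $4(n_1-\sqrt2n_2)$ for $n_1,n_2\ge0$. Its null space is spanned by $\psi=\exp(-X_1^2/4-X_2^2/(4\sqrt2))$. For $(n_1,n_2)\neq0$ we have $|n_1-\sqrt2n_2|\ge(n_1+\sqrt2n_2)^{-1}$. Schwartz functions are characterized by rapidly decreasing Hermite coefficients. Hence every Schwartz function $g$ can be written as
$$g=Pf+t\psi, \tag{13}$$
where the Schwartz function $f$ and the number $t\in\mathbb C$ depend linearly and continuously on $g$.

### 4.2 Matching the source conditions

Fix $w\in\mathcal W$, and let $W$ be the corresponding $b$-kernel on $\Omega$. Since $S_{b+h}=\Pi_hS_b$, we have $A_W(h)=F'(b+h)^*w$. Fix integers $\nu\ge2$, $s\ge\nu+10$ and $J\ge1$.

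We seek a profile $U$ on $B$, a kernel $V\in\mathcal V$ and real numbers $\lambda,\beta$ for which the residual
$$\mathcal E=(1+\lambda)A^J_{W^N}(U)+A_V^J(U)+(I-\tau_\beta)\big(A_W^J(U)-U\big) \tag{14}$$
is small on $\Omega$. Here $\tau_\beta U(x,\theta)=U(x,\theta+\pi+\beta)$. The first two terms are formed on $B$, and the last one on $\Omega$.

We start from $V=0$ and
$$U_*=2N^{-s}\chi_0\,\psi(\sqrt Nx)\cos\theta,\qquad2\lambda_*-i\beta_*=-\gamma/N.$$
Call $(U,V,\lambda,\beta)$ *admissible* if the following hold:

- $U_0$ has fixed compact support in $B$, and the other harmonics are supported in $\operatorname{supp}\chi_0$.
- $U-U_*\in S^{-s-1/2}$ on $B$, and $Q^N(U-U_*)\in S^{-s-1/2}$ on $\Omega$.
- $|V|=O(N^{-s-2})$ and $|\lambda-\lambda_*|+|\beta-\beta_*|=O(N^{-3/2})$.

**Lemma 4.3.** *For every $m$ there is an admissible quadruple with $\mathcal E\in S^m$.*

*Proof.* Write $\mathcal E=\mathcal LU+V(x,x)+\mathcal N$, where $\mathcal L=(1+\lambda)Q^N-(I-\tau_\beta)$ and
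$$\mathcal N=(1+\lambda)\big(A^J_{W^N}(U)-Q^NU\big)+\big(A_V^J(U)-V(x,x)\big)+(I-\tau_\beta)A_W^J(U).$$
The kernel $W^N$ vanishes on the diagonal, and $I-\tau_\beta$ annihilates the zeroth harmonic. For admissible quadruples, (11) therefore shows that the three terms of $\mathcal N$ have orders $8-2s$, $-2s-2$ and $-s-2$.

On the first harmonic, $I-\tau_\beta$ is multiplication by $1+e^{i\beta}=2+i\beta+O(N^{-2})$. By (12) and the choice of $\lambda_*,\beta_*$, the operator $\mathcal L$ acts there as $N^{-1}P$, up to an operator which lowers the order by $3/2$. Since $P\psi=0$, the starting quadruple has $\mathcal E\in S^{-s-3/2}$.

Suppose now that an admissible quadruple has $\mathcal E\in S^m$ with $m\le-s-3/2$. We add corrections, marked by dots, which lower the order to $m-1/2$. Negative harmonics are determined by conjugation.

*Harmonics $k\ge2$.* Up to an operator which lowers the order by $1/2$, $\mathcal L$ is multiplication by $\sigma_k-1+(-1)^k$. This number is nonzero by (10). We set
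$$\dot U_k=-\chi_0\mathcal E_k/(\sigma_k-1+(-1)^k).$$

*Harmonic $k=1$.* Use (13) to write $-\chi_0\mathcal E_1=N^m(Pf+t\psi)(\sqrt Nx)$, with $f$ and $t$ bounded. We set
$$\dot U_1=N^{m+1}\chi_0f(\sqrt Nx),\qquad2\dot\lambda-i\dot\beta=N^{m+s}t.$$

*Harmonic $k=0$.* We set $\dot U_0=-N^{-8}E\mathcal E_0$ and $\dot V=-V_{\mathcal E_0}$. By Lemma 3.3, $\dot U_0\in S^{m-7/2}$, $|\dot V|=O(N^{m-1/2})$, and
$$N^8Q_3\dot U_0+\dot V(x,x)=-\mathcal E_0.$$
In particular, $N^8Q_3\dot U_0\in S^m$ on $\Omega$. The operator $Q_lE$ maps $H^{j+7-2l}(\Omega)$ to $H^j(\Omega)$. Hence $N^{2l+2}Q_l\dot U_0\in S^{m+l-5/2}\subset S^{m-1/2}$ for $l=1,2$.

Altogether, $\dot U$ and $Q^N\dot U$ have order $m+1\le-s-1/2$, and $\dot\lambda,\dot\beta=O(N^{m+s})$. The corrected quadruple is therefore admissible. The change of $\mathcal LU+V(x,x)$ is
$$\mathcal L\dot U+\dot V(x,x)+\dot\lambda\,Q^N(U+\dot U)+(\tau_{\beta+\dot\beta}-\tau_\beta)(U+\dot U).$$
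Modulo $S^{m-1/2}$, the last two terms reduce to the first harmonic $(2\dot\lambda-i\dot\beta)N^{-s}\chi_0\psi$ and its conjugate. By our three choices, the whole change equals $-\mathcal E$ modulo $S^{m-1/2}$.

Finally, by (11), the three terms of $\mathcal N$ change by profiles of orders $m+9-s$, $m-s-1/2$ and $m-1$. All of these lie in $S^{m-1}$. The new residual thus has order $m-1/2$, and finitely many steps give the claim. □

**Theorem 4.4.** *Let $b$ be a polynomial which is positive on $\overline B$. Let $w\in\mathcal W$, and let $\nu\ge2$, $s\ge\nu+10$, $J\ge1$ be integers. For large $N$ there are $c,\bar c\in C_+^\infty$ and $w'\in\mathcal W$ such that $c,\bar c\to b$ in $H^\nu$ as $N\to\infty$, and*
$$\|c-\bar c\|\asymp N^{-s-1/2},\qquad\|w'\|\le CN^8,$$
$$\|F(c)-F(\bar c)\|+\|\Psi(c,w')-\Psi(\bar c,w)\|_{H^\nu}\le CN^{-J}.$$

*Proof.* Apply Lemma 4.3 with $m=-J-\nu$. Put $h=U^0$, $\bar h=U^{\pi+\beta}$, $c=b+h$ and $\bar c=b+\bar h$. Both $h$ and $\bar h$ are $O(N^{-10})$ in $H^\nu$. In $L^2$ we have
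$$c-\bar c=4N^{-s}\chi_0\,\psi(\sqrt Nx)\cos(Nx_1)+O(N^{-s-1}),$$
which gives the first estimate. The bound for the data is Lemma 4.2.

The function $(\Pi_h\otimes\Pi_h)((1+\lambda)W^N+V)$, formed on $B$, restricts to a $c$-kernel on $\Omega$. By (6), it defines $\tilde w\in\mathcal W$ with $\|\tilde w\|\le CN^8$ and
$$F'(c)^*\tilde w=(1+\lambda)A_{W^N}(h)+A_V(h).$$
For $w'=w+\tilde w$ we obtain
$$\Psi(\bar c,w)-\Psi(c,w')=(1+\lambda)A_{W^N}(h)+A_V(h)+(A_W(h)-h)-(A_W(\bar h)-\bar h).$$
By (8) and (14), this differs from $\mathcal E^0$ by $O(N^{8-10(J+1)})$ in $H^\nu$. Since $\|\mathcal E^0\|_{H^\nu}\le CN^{-J}$, the proof is complete. □

**Remark 4.5.** Take $w=0$ and $J>s+1$, and test the identity $c-\bar c=F'(c)^*w'+O(N^{-J})$ with $c-\bar c$. This gives $\|F'(c)(c-\bar c)\|\ge C^{-1}N^{-2s-9}$. Since $J$ is arbitrary, no estimate
$$\|F'(c)(c-\bar c)\|\le C\|F(c)-F(\bar c)\|^p,\qquad p>0,$$
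holds on a nonempty open subset of $C_+^\infty$. In particular, (3) fails on every such set, for every $\eta$.

## 5 Hölder type source conditions

The initial guess $\Psi(c,w')$ in Theorem 4.4 depends on $N$. A category argument removes this dependence.

**Lemma 5.1.** *There is a residual set $\mathcal G\subset C_+^\infty$ with the following property. Let $c_0\in\mathcal G$ and $K\in\mathbb N$, and let $(b,w)$ be a regular pair with $w\in\mathcal W_0$ and $\Psi(b,w)=c_0$. Then there is a regular pair $(c,w')$ with $w'\in\mathcal W_0$ and $\Psi(c,w')=c_0$ such that $d=\|c-b\|>0$ and*
$$\|c-b\|_{H^K}<1/K,\qquad\|F(c)-F(b)\|<d^K,\qquad\|w'\|<d^{-1/K}. \tag{15}$$

*Proof.* For each $w\in\mathcal W_0$, cover the set of $b$ for which $(b,w)$ is regular by countably many neighborhoods $\mathcal U$ as in Lemma 2.2(ii). Let $\Lambda:\mathcal O\to\mathcal U$ be the inverse of $\Psi(\cdot,w)$. Let $\mathcal O_K$ be the set of $c_0\in\mathcal O$ for which the conclusion holds with $b=\Lambda(c_0)$. This set is open by Lemma 2.2, because all inequalities are strict. It suffices to show that it is dense in $\mathcal O$. We can then obtain $\mathcal G$ by removing the countably many nowhere dense sets $\mathcal O\setminus\mathcal O_K$.

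Every nonempty open set $\mathcal O'\subset\mathcal O$ contains $\Psi(b,w)$ for some polynomial $b\in\mathcal U$ which is positive on $\overline B$. Choose $\nu\ge K+2$ so large that the following two statements hold:

- Smooth functions sufficiently close to $b$ in $H^\nu$ lie in $\mathcal U$.
- Smooth functions $c_0$ sufficiently close to $\Psi(b,w)$ in $H^\nu$ lie in $\mathcal O'$ and satisfy $\|\Lambda(c_0)-b\|_{H^K}<1/(2K)$.

Apply Theorem 4.4 with $s\ge\max\{\nu+10,8K\}$ and $J>K(s+1)$. By Lemma 2.2(i), we may perturb $w'$ so that $w'\in\mathcal W_0$, the pair $(c,w')$ is regular, and the estimates persist.

For large $N$, the function $c_0=\Psi(c,w')$ lies in $\mathcal O'$, and $\bar c\in\mathcal U$. Lipschitz continuity of $\Lambda$ gives $\|\Lambda(c_0)-\bar c\|\le CN^{-J}$. Hence
$$d=\|c-\Lambda(c_0)\|\asymp N^{-s-1/2},\qquad\|F(c)-F(\Lambda(c_0))\|\le CN^{-J},\qquad\|w'\|\le CN^8 .$$
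By the choice of $\nu$, $s$ and $J$, (15) holds with $\Lambda(c_0)$ in place of $b$ once $N$ is large. Thus $c_0\in\mathcal O_K\cap\mathcal O'$. □

A *reconstruction method* is any map $\mathcal R:(0,\infty)\times Y\to L^2(\Omega)$. It may depend on $c_0$ and on the parameters of the source condition. Its error at a solution $c^\dagger$ is
$$e(\mathcal R,c^\dagger,\delta)=\sup\big\{\|\mathcal R(\delta,y^\delta)-c^\dagger\|:\ \|y^\delta-F(c^\dagger)\|\le\delta\big\}.$$

**Theorem 5.2.** *In the setting of Section 2, let $c_0$ belong to the residual set $\mathcal G\subset C_+^\infty$. Let $0<\mu_0<1/2$ and $\rho>0$, and let $\mathcal R$ be any reconstruction method. Then there is $c^\dagger\in C_+^\infty$ which satisfies (1) for every $0<\mu<1/2$, with $\|z\|\le\rho$ for $\mu=\mu_0$, and for which*
$$\limsup_{\delta\to0}\ \delta^{-p}\,e(\mathcal R,c^\dagger,\delta)=\infty\qquad\text{for every }p>0.$$

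*Proof.* Let $L$ be a Lipschitz constant for $F$ and $F'$ on $\{c\in\mathcal C:\|c-c_0\|\le1\}$. Put $k_n=n_0+n$ with a large integer $n_0$. We construct regular pairs $(b_n,w_n)$ with $w_n\in\mathcal W_0$ and $\Psi(b_n,w_n)=c_0$, starting from $(b_0,w_0)=(c_0,0)$.

Given $(b_n,w_n)$, choose an integer $K_n\ge\max\{2,\|w_n\|\}^{k_n}$. For $n\ge1$, require also that $1/K_n\le d_{n-1}^{K_{n-1}}/(8+2L)$. Lemma 5.1 with $K=K_n$ provides a pair $(c,w')$. Set
$$d_n=\|c-b_n\|,\qquad\delta_n=2d_n^{K_n},\qquad y_n=F(b_n).$$
At least one of $b_n$ and $c$ has distance at least $d_n/2$ from $\mathcal R(\delta_n,y_n)$. Let $(b_{n+1},w_{n+1})$ be the corresponding pair. In either case,
$$d_n\le2^{-k_n},\qquad\|b_{n+1}-b_n\|_{H^{k_n}}\le2^{-k_n},\qquad\|w_n\|,\|w_{n+1}\|\le d_n^{-1/k_n}.$$
Thus $b_n$ converges in $C^\infty(\overline\Omega)$ to a function $c^\dagger$, which is positive if $n_0$ is large. Since $d_{n+1}\le d_n/8$, we have $\|c^\dagger-b_n\|\le2d_n$.

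*The error.* We have $\|c^\dagger-b_{n+1}\|\le2d_{n+1}\le d_n^{K_n}/(4+L)$. Together with (15), this gives $\|y_n-F(c^\dagger)\|\le\delta_n$. Therefore
$$e(\mathcal R,c^\dagger,\delta_n)\ge d_n/2-d_n/4=\tfrac14(\delta_n/2)^{1/K_n}.$$
As $\delta_n\to0$ and $K_n\to\infty$, the assertion on the error follows.

*The source conditions.* Let $T=F'(c^\dagger)$. The solution satisfies the approximate source conditions
$$c^\dagger=c_0+T^*w_n+r_n,\qquad r_n=c^\dagger-b_n+(F'(b_n)-T)^*w_n,$$
with $\|r_n\|\le2(1+L)d_n^{1-1/k_n}$. Hence $c^\dagger-c_0=\sum_nT^*v_n$, where $v_n=w_{n+1}-w_n$ satisfies
$$\|v_n\|\le2d_n^{-1/k_n},\qquad\|T^*v_n\|=\|r_n-r_{n+1}\|\le4(1+L)d_n^{1-1/k_n}.$$
By the polar decomposition of $T$ and the interpolation inequality, $T^*v_n=(T^*T)^\mu z_n$ with
$$\|z_n\|\le\|v_n\|^{2\mu}\|T^*v_n\|^{1-2\mu}\le4(1+L)\,d_n^{\,1-2\mu-1/k_n}.$$
Since $d_n\le2^{-k_n}$, the series $z=\sum_nz_n$ converges for every $\mu<1/2$, and (1) follows. For $\mu=\mu_0$, its norm is at most $\rho$ if $n_0$ is large enough. □

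**Remark 5.3.** The theorem covers the iteration (2) with any parameters $\alpha_n$ and any stopping rule based on $\delta$ and $y^\delta$. It also holds if the noise is measured in the operator norm, which is dominated by the Hilbert–Schmidt norm.

For (2), the obstruction is already visible in Lemma 5.1 with $(b,w)=(c_0,0)$. The coefficient $c$ obtained there satisfies (1) with $\|z\|\le d^{1-2\mu-2\mu/K}$. The data $y^\delta=F(c_0)$ are admissible for $c$ at noise level $\delta=d^K$. For these data the iteration never leaves $c_0$, so every iterate has error $\delta^{1/K}$.

## 6 Discussion

For planar optical tomography with unit diffusion coefficient and a generic smooth positive initial guess, $\mu=1/2$ is the exact threshold at which (1) with a small source element yields a Hölder rate. At this order the rate $\sqrt\delta$ holds. Below it, no method guarantees any positive exponent. Thus the conclusions of Theorems 4.6 and 5.4 in [3] do not extend to the model problem of that paper, and no other nonlinearity condition valid for this problem can restore them for all initial guesses.

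The set $\mathcal G$ is dense, so it contains initial guesses arbitrarily close to any positive constant. We have not shown that the lower bound holds for the constants themselves, which are used in the experiments of [3]. Our expansions are accurate to every algebraic order, but they do not identify the rate that replaces the Hölder rate. Finally, Lemma 3.1 relies on complex variables, and the three-dimensional case remains open.
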